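# Optimal Sample Complexity and Its Computational Price for Bilevel Optimization beyond Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiao, Shen, Yin and Chen (2022) showed that stochastic bilevel problems with linear equality constraints can be solved with $\tilde{\mathcal O}(\epsilon^{-2})$ samples, as single-level problems can. This paper determines what happens for general convex lower-level constraints, with the same gradient and Hessian samples. The optimal dimension-free sample complexity is $\Theta(\epsilon^{-2.5})$. The upper bound needs no constraint qualification. The lower bound holds for all randomized algorithms, with one second-order cone constraint and a smooth solution map. We also show that dimension-free sample complexity is computationally expensive, even at constant accuracy and with a linear hyper-objective. For such problems in dimension $d$, the best method using $N\le d/\log d$ samples makes $\exp(\Theta(d/N))$ projections. For explicit constraints $Ay=0,\ y\ge0$, the randomized exponential time hypothesis forces every polynomial-time method to use polynomially many samples, although a constant number suffices statistically.

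## 1 Introduction

In single-level stochastic optimization, a convex constraint costs no samples. Projected SGD drives a squared stationarity measure below $\epsilon$ with $\mathcal O(\epsilon^{-2})$ samples on any closed convex set (Davis and Drusvyatskiy, 2019). This is optimal even without constraints (Arjevani et al., 2023).

A bilevel problem can have both upper-level (UL) and lower-level (LL) constraints:

$$
\min_{x\in\mathcal X}\ F(x):=\mathbb E_\xi[f(x,y^*(x);\xi)],\qquad y^*(x):=\arg\min_{y\in\mathcal Y(x)}\mathbb E_\phi[g(x,y;\phi)].\tag{1}
$$

For a strongly convex LL objective, the single-level rate is attainable without constraints (Chen et al., 2021). Xiao et al. (2022) asked whether it survives constraints at both levels. They proved that it does for linear equalities, and they studied how few projections are needed. Their motivating applications include optimal transport and network design, where flows must also be nonnegative. This leaves the following question.

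> *How many samples, and how many projections, does (1) require when the LL constraints are not equalities?*

We show that the rate $\epsilon^{-2}$ is then impossible, find the rate that replaces it, and show that no efficient method attains it.

### 1.1 Contributions

- **C1)** We give an algorithm, AiMod, that finds an $\epsilon$ stationary point of $F$ itself with $\mathcal O(\epsilon^{-2.5})$ samples. It allows any closed UL set and any closed convex LL sets for which $y^*$ is Lipschitz (Theorem 1).
- **C2)** We prove a matching $\Omega(\epsilon^{-2.5})$ lower bound, for one second-order cone constraint and for linear inequalities (Theorem 2, Corollary 2).
- **C3)** On problems with linear $F$, we determine the trade-off between samples and projections (Theorem 3). We also prove a gap between statistical and polynomial-time sample complexity that appears as soon as $y\ge0$ is added to $Ay=0$ (Theorem 4).

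| LL constraint | Upper bound | Lower bound |
|---|---|---|
| none | $\tilde{\mathcal O}(\epsilon^{-2})$, Chen et al. | $\Omega(\epsilon^{-2})$, Arjevani et al. |
| linear equalities | $\tilde{\mathcal O}(\epsilon^{-2})$, Xiao et al. | $\Omega(\epsilon^{-2})$, Arjevani et al. |
| linear inequalities | $\mathcal O(\epsilon^{-2.5})$, **Theorem 1** | $\Omega(\epsilon^{-2.5})$, **Corollary 2** |
| closed convex | $\mathcal O(\epsilon^{-2.5})$, **Theorem 1** | $\Omega(\epsilon^{-2.5})$, **Theorem 2** |

*Table 1: Sample complexity with stochastic gradients and LL Hessians.*

### 1.2 Technical challenges

- **T1)** The Jacobian of $y^*$ depends on the active constraints, which noisy samples need not identify. We therefore approximate values of $F$ and never estimate its gradient.
- **T2)** A lower bound must withstand Hessian samples. A signal that is small in the LL gradient must also be small in the LL Hessian, while having a much larger effect on $\nabla F$.
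- **T3)** An explicit polyhedron hides no information. We need one whose projection agrees exactly with a simple map on a whole ball, while that map is hard to find.

### 1.3 Related works

**Constrained bilevel optimization.** Kornowski et al. (2024) obtain Goldstein stationarity for deterministic problems with linear inequalities, and name general convex constraints as an open direction. Khanduri et al. (2025) perturb the LL problem. Their analysis takes the LL objective to be deterministic and assumes that its active set is identified. Phan and Wang (2025) report a stochastic Goldstein rate when active linear constraints are independent, a condition that the cones in Theorem 4 violate. Nie et al. (2025) treat stochastic nonlinear constraints through a value-function reformulation.

**Lower bounds.** With gradient samples alone, unconstrained bilevel problems need $\Omega(\epsilon^{-3})$ samples in our convention (Gu et al., 2026; Pan and Yang, 2026; see also Kwon et al., 2024). Those bounds fail once Hessians are sampled. We share with that line of work the idea of hiding a very small LL signal. Our chain of rarely revealed coordinates, and the smoothing of its noise, follow Arjevani et al. (2023).

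**Tools.** The closest relative of AiMod is the prox-linear method of Zhang and Xiao (2022), which has the same exponent for convex-composite problems. We also use the Hessian-based gradient estimator of Arjevani et al. (2020) and the Taylor-like models of Drusvyatskiy et al. (2021). The hidden spike and the block nets in Theorem 3 are in the spirit of work on approximating radii (Brieden et al., 2001); see also Kornowski and Shamir (2022). Theorem 4 uses the relaxation of Sherali and Adams (1990), conditioning as in Barak et al. (2011), and a birthday effect as in Aaronson et al. (2014).

## 2 AiMod: Alternating Implicit Model Minimization

### 2.1 Preliminaries

Write $f$ and $g$ for the expected objectives, $w=(x,y)$, and $G=\nabla_yg$. Thus $\nabla G=[\nabla_{yx}g\ \ \nabla_{yy}g]$. Matrix norms are operator norms unless marked otherwise. Algorithms know $\mathcal X$ and $\mathcal Y(\cdot)$, except in Theorem 3.

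**The $\epsilon$ stationary point.** Since $F$ may be nonsmooth, we use its slope on $\mathcal X$, taken to be zero at isolated points:

$$
|\nabla F|(z):=\limsup_{\mathcal X\ni z'\to z}\frac{(F(z)-F(z'))_+}{\|z-z'\|},\qquad \mathcal G(x):=\inf_{z\in\mathcal X}\big\{\|z-x\|+|\nabla F|(z)\big\}.
$$

A random point $x\in\mathcal X$ is *$\epsilon$ stationary* if $\mathbb E[\mathcal G(x)^2]\le\epsilon$.

If $\mathcal X$ is affine with tangent projector $P$, and $\nabla F$ is $L_F$-Lipschitz, then

$$
\mathcal G(x)\le\|P\nabla F(x)\|\le\max\{1,L_F\}\,\mathcal G(x).\tag{2}
$$

So this is the criterion of Xiao et al. up to a constant. For Lipschitz $F$ on $\mathbb R^d$, the inequality $\mathcal G(x)<\delta$ implies $(\delta,\delta)$-Goldstein stationarity.

### 2.2 The algorithm

At $w^k=(x^k,y^k)$ we estimate $G$, $\nabla G$ and $\nabla f$ by $v^k$, $H^k=[H^k_{yx}\ H^k_{yy}]$ and $d^k$. These define a model that keeps the constraints exactly:

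$$
\begin{aligned}
\hat y_k(x)&:=\arg\min_{y\in\mathcal Y(x)}\ \langle v^k+H^k_{yx}(x-x^k),y\rangle+\tfrac12\langle y-y^k,H^k_{yy}(y-y^k)\rangle,\\
\hat F_k(x)&:=\langle d^k,(x,\hat y_k(x))-w^k\rangle .
\end{aligned}
$$

**Algorithm 1 (AiMod).** The inputs are $x^0\in\mathcal X$, $y^{-1}$ and a perfect square $K$. With the constants of Section 2.3, set $\rho=4\ell^2(1+L_y)^2/\mu$. For $k=0,\dots,K-1$, using fresh samples throughout:

1. Compute $y^k$ by $K$ projected SGD steps for $g(x^k,\cdot)$ on $\mathcal Y(x^k)$. Start at $y^{k-1}$ and use stepsizes $\beta_s=2/(\mu s+2\ell)$, $s=0,\dots,K-1$.
2. If $\sqrt K$ divides $k$, let $v^k$ be the average of $K^2$ samples of $G(w^k)$. Otherwise draw points $\tilde w_i$ independently and uniformly on the segment $[w^{k-1},w^k]$ and set
$$v^k=v^{k-1}+K^{-3/2}\sum_{i=1}^{K^{3/2}}\nabla G(\tilde w_i;\phi_i)(w^k-w^{k-1}).$$
3. Let $d^k$ and $H^k$ be averages of $K$ samples at $w^k$. Project $d^k$ onto the ball of radius $\ell$. Project $H^k_{yy}$, in Frobenius norm, onto the symmetric matrices $\succeq\mu I$.
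4. Let $x^{k+1}$ minimize $\hat F_k(x)+2\rho\|x-x^k\|^2$ over $\mathcal X$ to within $1/K$.

The output is $x^k$ for a uniformly random $k<K$. Step 4 uses no samples, but it is a global minimization. Section 4 shows that some expensive computation is unavoidable.

### 2.3 Theoretical analysis

**Assumption 1.** The maps $f$, $\nabla f$, $\nabla g$ and $\nabla G$ are $\ell$-Lipschitz, with $\ell\ge1$.

**Assumption 2.** Each $g(x,\cdot)$ is $\mu$-strongly convex.

**Assumption 3.** A sample at $w$ returns $\nabla f(w;\xi)$, $\nabla g(w;\phi)$ and $\nabla G(w;\phi)$. These are unbiased and have variance at most $\sigma^2$, measured in Frobenius norm for matrices.

**Assumption 4.** The set $\mathcal X$ is closed. For $x\in\mathcal X$, the set $\mathcal Y(x)$ is nonempty, closed and convex, and $y^*$ is $L_y$-Lipschitz on $\mathcal X$. Both $F(x^0)-\inf_{\mathcal X}F$ and $\|y^{-1}-y^*(x^0)\|^2$ are at most $\Delta$.

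Assumptions 1–3 are the conditions that Xiao et al. place on $f$ and $g$. The Lipschitz condition on $y^*$ is automatic when $\mathcal Y(x)$ is a fixed convex set translated by a Lipschitz map. This covers all uncoupled constraints, as well as their constraint $Ay+h(x)=c$.

**Theorem 1 (Convergence rate of AiMod).** Under Assumptions 1–4 there is a constant $C$, depending only on $\ell,\mu,\sigma,L_y,\Delta$, such that for $K\ge C$,

$$
\frac1K\sum_{k=0}^{K-1}\mathbb E[\mathcal G(x^k)^2]\le\frac CK .
$$

AiMod uses at most $4K^{5/2}$ samples. Its sample complexity is therefore $\mathcal O(\epsilon^{-2.5})$.

The proof is in Appendix A. Only Step 2 costs more than $\mathcal O(K^2)$ samples in total, and equality constraints make that step unnecessary.

**Corollary 1 (Equality constraints).** If $\mathcal Y(x)=\{y\mid Ay+h(x)=c\}$, then Theorem 1 holds with Step 2 replaced by $v^k=0$. The sample complexity becomes $\mathcal O(\epsilon^{-2})$.

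*Proof.* Let the columns of $U$ be a basis of $\operatorname{Ker}(A)$. Adding $b$ to $v^k$ shifts $\hat y_k(x)$ by $-U(U^\top H^k_{yy}U)^{-1}U^\top b$, which does not depend on $x$. So $\hat F_k$ changes by a constant and Step 4 is unaffected. ∎

## 3 A Matching Lower Bound

### 3.1 Instance development

Let $r$ be of order $\sqrt\epsilon$. The projection of $(2\bar p,0)$ onto the second-order cone has last coordinate $\|\bar p\|$. Taking $\bar p=(r^2,\,rx-4r^2e_i)$, the LL problem therefore computes

$$
r\sqrt{r^2+\|x-4re_i\|^2}.
$$

At $x=0$ this function has slope of order $r$ along $e_i$. Yet the index $i$ enters the LL objective only through a term of size $r^2$.

We switch that term on over a distance of order one, so its Hessian is also $\mathcal O(r^2)$. Noise can then hide $i$ for $r^{-4}$ samples. Traveling unit distance at slope $r$ lowers $F$ by only $r$, so there is room for $1/r$ such stages. The total cost is $r^{-5}$.

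### 3.2 Theoretical analysis

**Theorem 2 (Lower bound).** There are absolute constants $\ell,\mu,\sigma,L_y,\Delta,L_F$ with the following property. Let $T$ be a sufficiently large integer, $d=16T^{11}$, and

$$
\mathcal X=\mathbb R^d,\qquad\mathcal Y=\{(p,t)\in\mathbb R^{d+1}\times\mathbb R\mid\|p\|\le t\}.
$$

For every randomized algorithm that uses at most $T^5/4$ samples, there is an instance satisfying Assumptions 1–4 on which its output obeys

$$
\mathbb E\|\nabla F(\hat x)\|^2\ge\frac1{8T^2}.
$$

On this instance $\nabla F$ and $\nabla y^*$ are $L_F$-Lipschitz and the UL samples are exact. By (2), finding an $\epsilon$ stationary point takes $\Omega(\epsilon^{-2.5})$ samples.

Smoothness of $y^*$ is the key lemma in the analyses of Chen et al. and Xiao et al. Theorem 2 shows that it does not by itself imply their rate.

**Corollary 2 (Linear inequalities).** The $\Omega(\epsilon^{-2.5})$ bound for $\epsilon$ stationarity also holds when $\mathcal Y$ is a known polyhedral cone.

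Both proofs are in Appendix B.

## 4 The Price of Dimension-free Sample Complexity

We now fix the accuracy and consider the following instances of (1):

$$
\min_{\|x\|\le1}F(x)=\langle a,y^*(x)\rangle,\qquad y^*(x)=\arg\min_{y\in\mathcal Y}\mathbb E\big[\tfrac12\|y-Mx-\phi\|^2\big].\tag{3}
$$

Here $x\in\mathbb R^d$, the set $\mathcal Y$ is a closed convex cone, and $\mathbb E\|\phi\|^2\le2$. The vector $a$ and the matrix $M$ are known and have norm at most 2. We promise that **$F$ is linear on the unit ball**. A sample is a draw of $\phi$. An algorithm *solves* (3) if $\mathcal G(\hat x)<1/16$ with probability at least $2/3$.

By Theorem 1, a constant number of samples suffices. If $\mathcal Y$ is a subspace, then $\nabla F=M^\top\operatorname{Proj}_{\mathcal Y}(a)$, so one projection and no samples suffice.

**Theorem 3 (Samples versus projections).** Suppose $\mathcal Y$ is accessed only through Euclidean projections. Let $Q(N,d)$ be the least number of projections with which (3) can be solved from $N$ samples. For large $d$ and $2^{17}\le N\le d/\log d$,

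$$
Q(N,d)=\exp\big(\Theta(d/N)\big).
$$

The next result removes the oracle. The randomized exponential time hypothesis (ETH) asserts that, for some $\delta>0$, no randomized algorithm decides 3-SAT on $n$ variables in time $\mathcal O(2^{\delta n})$.

**Theorem 4 (A computational–statistical gap).** Assume randomized ETH. Consider (3) with $\mathcal Y=\{y\mid Ay=0,\ y\ge0\}$, where $A,M,a$ are rational and given explicitly with total bit length $L$. For every $C$ there is $c>0$ such that no randomized algorithm solves these problems in time $\mathcal O(L^C)$ with $\mathcal O(L^c)$ samples.

The proofs are in Appendix C. They also show that $\mathcal O(d)$ samples and $\mathcal O(d)$ convex quadratic programs suffice. So the problems in Theorem 4 are solvable in polynomial time, and also with constantly many samples, but under ETH no algorithm achieves both.

## 5 Conclusions

Beyond equality constraints, the optimal sample complexity of stochastic bilevel optimization rises from $\epsilon^{-2}$ to $\epsilon^{-2.5}$, and efficient methods cannot have dimension-free guarantees.

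Several points remain open. We have not optimized the dependence on the condition number. The cone in Corollary 2 has exponentially many facets, so the rate for a bounded number of linear inequalities is not settled here. Finally, the exponent $c$ in Theorem 4 depends on $C$, whereas Theorem 3 suggests that nearly $d$ samples may be necessary.

## Appendix A: Theoretical Analysis for AiMod

In this appendix, $C$ denotes constants that depend only on $\ell,\mu,\sigma,L_y,\Delta$. Define the errors

$$
a_k=\|v^k-G(w^k)\|,\quad b_k=\|H^k-\nabla G(w^k)\|,\quad c_k=\|d^k-\nabla f(w^k)\|,\quad e_k=\|y^k-y^*(x^k)\|,
$$

and let $\delta_k=a_k+b_k^2+c_k^2+e_k^2$. Note that $a_k$ is not squared.

### A.1 Descent of upper level

**Lemma 1 (Model error).** For all $x\in\mathcal X$,

$$
|F(x)-f(w^k)-\hat F_k(x)|\le\rho\|x-x^k\|^2+C\delta_k .
$$

*Proof.* Write $y^*=y^*(x)$, $\hat y=\hat y_k(x)$ and $D=\|(x,y^*)-w^k\|$. The map $\hat G(y)=v^k+H^k((x,y)-w^k)$ is $\mu$-strongly monotone. The optimality conditions of $\hat y$ and $y^*$ on the same convex set give

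$$
\mu\|\hat y-y^*\|^2\le\langle\hat G(\hat y)-\hat G(y^*),\hat y-y^*\rangle\le\langle G(x,y^*)-\hat G(y^*),\hat y-y^*\rangle .
$$

Hence $\mu\|\hat y-y^*\|\le a_k+b_kD+\ell D^2/2$. Since $\|d^k\|\le\ell$, the quantity to be bounded is at most

$$
\frac\ell2D^2+c_kD+\frac\ell\mu\Big(a_k+b_kD+\frac\ell2D^2\Big)\le\frac{2\ell^2}\mu D^2+C(a_k+b_k^2+c_k^2).
$$

Finally, $D^2\le2(1+L_y)^2\|x-x^k\|^2+2e_k^2$. ∎

**Lemma 2 (Descent).** For every $k$,

$$
\rho\|x^{k+1}-x^k\|^2+\frac{\rho\,\mathcal G(x^k)^2}{(1+8\rho)^2}\le F(x^k)-F(x^{k+1})+C\delta_k+\frac1K .
$$

*Proof.* Let $z$ minimize $F+4\rho\|\cdot-x^k\|^2$ on $\mathcal X$. It exists because $F$ is continuous and bounded below. Optimality gives $|\nabla F|(z)\le8\rho\|z-x^k\|$, so $\mathcal G(x^k)\le(1+8\rho)\|z-x^k\|$.

Step 4 and Lemma 1, applied at $x^{k+1}$ and at $z$, give

$$
F(x^{k+1})+\rho\|x^{k+1}-x^k\|^2\le F(z)+3\rho\|z-x^k\|^2+C\delta_k+1/K.
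$$

By the choice of $z$, the first two terms on the right sum to at most $F(x^k)-\rho\|z-x^k\|^2$. ∎

### A.2 Error of lower level

Let $\mathcal S=\sum_{k<K}\mathbb E\|x^{k+1}-x^k\|^2$.

**Lemma 3.** For $K\ge C$, the sum $\mathcal S$ is finite and $\sum_{k<K}\mathbb E\delta_k\le C(\sqrt{1+\mathcal S}+\mathcal S/K^2)$.

*Proof.* The projections in Step 3 do not increase the Euclidean and Frobenius errors. So $\mathbb E[b_k^2+c_k^2]\le2\sigma^2/K$.

Let $E_s$ be the mean squared distance to $y^*(x^k)$ after $s$ inner steps of Step 1. The exact projected gradient map fixes $y^*(x^k)$ and contracts by the factor $1-\beta_s\mu$. Thus $E_{s+1}\le(1-\beta_s\mu)E_s+\beta_s^2\sigma^2$. With $j=s+2\ell/\mu$, this implies

$$
j(j-1)E_{s+1}\le(j-1)(j-2)E_s+4\sigma^2/\mu^2 .
$$

Telescoping gives $\mathbb Ee_0^2\le C/K$ and, for $k\ge1$,

$$
\mathbb Ee_k^2\le\frac C{K^2}\,\mathbb E\big[e_{k-1}^2+\|x^k-x^{k-1}\|^2\big]+\frac CK .\tag{4}
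$$

Each summand in Step 2 has conditional mean $G(w^k)-G(w^{k-1})$. Its conditional second moment is at most $(\ell^2+\sigma^2)\|w^k-w^{k-1}\|^2$. Let $k'\le k$ be the latest multiple of $\sqrt K$. Orthogonality of martingale increments gives

$$
\mathbb Ea_k^2\le\frac{\sigma^2}{K^2}+\frac C{K^{3/2}}\sum_{l=k'+1}^k\mathbb E\|w^l-w^{l-1}\|^2 .\tag{5}
$$

Also $\|w^l-w^{l-1}\|\le(1+L_y)\|x^l-x^{l-1}\|+e_l+e_{l-1}$. These bounds and the partial sums of Lemma 2 show, by induction on $k$, that all the expectations are finite.

For large $K$, summing (4) gives $\sum_k\mathbb Ee_k^2\le C(1+\mathcal S/K^2)$. Consequently $\sum_l\mathbb E\|w^l-w^{l-1}\|^2\le C(1+\mathcal S)$. Each $l$ occurs in (5) for at most $\sqrt K$ values of $k$, so $\sum_k\mathbb Ea_k^2\le C(1+\mathcal S)/K$. Cauchy–Schwarz now gives $\sum_k\mathbb Ea_k\le C\sqrt{1+\mathcal S}$. ∎

### A.3 Proof of Theorem 1

Sum Lemma 2 over $k$ and apply Lemma 3:

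$$
\mathcal S+\sum_{k<K}\mathbb E[\mathcal G(x^k)^2]\le C\big(\sqrt{1+\mathcal S}+\mathcal S/K^2\big).
$$

For large $K$ this forces $\mathcal S\le C$. The right side is then bounded by a constant, which proves the rate. Steps 1 and 3 use $2K^2$ samples in total, and Step 2 uses at most $2K^{5/2}$. ∎

## Appendix B: Theoretical Analysis for the Lower Bound

All implied constants in this appendix are absolute, and $o(1)$ refers to $T\to\infty$.

### B.1 The instance

Fix a smooth nondecreasing function $s$ with $s=0$ on $(-\infty,1]$ and $s=1$ on $[2,\infty)$. Fix a smooth compactly supported function $\kappa$ with $\kappa(p)=p$ on $[-1,1]$. Set

$$
r=1/T,\qquad R=T^{7/4},\qquad\psi_m(z)=\int_0^zs(\tau)\big(1-s(\tau/m)\big)\,d\tau .
$$

Split the $d$ coordinates into $T$ blocks of size $16T^{10}$. Draw $i_j$ uniformly from block $j$, independently for $j=1,\dots,T$. For $u\in\mathbb R^d$ and $1\le j\le T$, define

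$$
\begin{aligned}
(z_0,\dots,z_T)&=\big(1-s(\|u\|/R)\big)\,(2T,u_{i_1},\dots,u_{i_T}),\qquad\chi_j=s(z_{j-1}/T),\\
\alpha_j&=s(z_j/2)\,z_j+4\big(1-s(z_j/2)\big)\chi_j,\qquad c(u)=u-\textstyle\sum_j\alpha_je_{i_j},\\
\Psi(u)&=\Lambda\textstyle\sum_j\big[2(1-\chi_j)\psi_4(z_j)-\psi_{2T}(z_j)\big]+T^{2/3}\sqrt{R^2+\|u\|^2},\\
\omega_j&=1-s\Big(\tfrac4T\big(\textstyle\sum_{l\ge j}(z_l-1)_+^2\big)^{1/2}\Big).
\end{aligned}
$$

Here $\Lambda=\Lambda_0+2$, where $\Lambda_0$ is an absolute Lipschitz constant for $c$, provided by the proof of L4(a) below.

Write $u=x/r$ and $y=(p_0,\dots,p_d,t)$, and let $\phi\sim\operatorname{Bernoulli}(r^4)$. The objectives are

$$
\begin{aligned}
f(x,y)&=t+r^2\Psi(u),\\
g(x,y)&=\tfrac12\|y\|^2-2r^2p_0-2r\textstyle\sum_{i\ge1}p_ix_i+2r^2\sum_j\alpha_j\kappa(p_{i_j}),\\
g(x,y;\phi)&=g(x,y)+8r^2(r^{-4}\phi-1)\textstyle\sum_j\chi_j\omega_j\kappa(p_{i_j}).
\end{aligned}
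$$

Both starting points are zero.

### B.2 Supporting lemmas

**Lemma 4 (Regularity, L4).**

(a) Assumptions 1–3 hold with absolute constants.

(b) For every closed convex cone $\mathcal Y$, we have $y^*(x)=\operatorname{Proj}_{\mathcal Y}(2r^2,2r^2c(u),0)$.

(c) For the second-order cone, Assumption 4 holds, $\nabla F$ and $\nabla y^*$ are $\mathcal O(1)$-Lipschitz, and

$$
F(x)=r^2\bar F(x/r),\qquad\bar F(u):=\sqrt{1+\|c(u)\|^2}+\Psi(u).
$$

*Proof.* (a) The map $u\mapsto z$ has first derivative $\mathcal O(1)$ and second derivative $\mathcal O(1/R)$. Each $\alpha_j$, and each bracket in $\Psi$, depends only on $(z_{j-1},z_j)$ and has bounded first and second partial derivatives.

Any combination of these functions with bounded coefficients therefore has gradient $\mathcal O(\sqrt T)$ and a bounded tridiagonal Hessian in $z$. Its Hessian in $u$ is $\mathcal O(1+\sqrt T/R)=\mathcal O(1)$. In the same way, $\alpha$ and $c$ have bounded, Lipschitz Jacobians. It follows that $f$ and $\nabla f$ are $\mathcal O(1)$-Lipschitz.

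With derivatives of $\alpha_j$ taken in $u$, and $J$ the embedding of $x$ as $(0,x,0)$,

$$
\begin{aligned}
\nabla_{yy}g&=I+2r^2\textstyle\sum_j\alpha_j\kappa''(p_{i_j})e_{i_j}e_{i_j}^\top,\\
\nabla_{yx}g&=-2rJ+2r\textstyle\sum_j\kappa'(p_{i_j})e_{i_j}\nabla\alpha_j^\top,\\
\nabla_{xx}g&=2\textstyle\sum_j\kappa(p_{i_j})\nabla^2\alpha_j .
\end{aligned}
$$

Since $r^2|\alpha_j|\le r^2(2R+4)=o(1)$, we have $\nabla_{yy}g\succeq I/2$, and all three blocks are bounded. One more derivative in $x$ costs a factor $1/r$, so the first two blocks are $\mathcal O(1)$-Lipschitz.

It remains to bound the noise. If $\chi_{j'}\ne0$, then $z_{j'-1}>T$, so $\omega_j=0$ for all $j<j'$. Hence at most one product $\chi_j\omega_j$ is nonzero at any point. These products are nonnegative and $C^1$, so the others also have zero gradient there.

The remaining product has gradient $\mathcal O(1/T)$ in $u$, hence $\mathcal O(1)$ in $x$. The noise in $\nabla g$ and $\nabla G$ thus has Euclidean or Frobenius norm $\mathcal O(r^2)|r^{-4}\phi-1|$. It has mean zero and variance $\mathcal O(1)$.

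(b) Let $b=(2r^2,2r^2c(u),0)$ and $\bar y=\operatorname{Proj}_{\mathcal Y}(b)$. If $\|u\|\ge2R$, then $\alpha=0$. Otherwise $\|\bar y\|\le\|b\|=\mathcal O(r^2R)<1$. In both cases $\nabla_yg(x,\bar y)=\bar y-b$, so $\bar y$ is optimal.

(c) Part (b) gives $y^*=r^2\big(1,c,\sqrt{1+\|c\|^2}\big)$. The formula for $F$ and the smoothness claims follow. Since $\psi_{2T}\le4T$, we have $F(0)-\inf F\le r^2(5+4\Lambda T^2)=\mathcal O(1)$. Also $\|y^*(0)\|=\mathcal O(r^2)$. ∎

**Lemma 5 (No early stationary point).** If $z_T\le1$, then $\|\nabla\bar F(u)\|\ge1/2$.

*Proof.* The last term of $\Psi$ has gradient $\lambda u$, where $0<\lambda\le T^{-13/12}$. If $\|u\|\ge R$, this gradient has norm at least $T^{2/3}/\sqrt2$, while all other terms contribute $\mathcal O(\sqrt T)$.

So assume $\|u\|<R$. Then locally $z_j=u_{i_j}$ and $\chi_1=1$. For $2\le z_j\le2T$, boundedness of $\psi_4$ gives

$$
\partial_{i_j}\Psi=\Lambda B_j+o(1),\qquad B_j:=2(1-\chi_j)\psi_4'(z_j)-\psi_{2T}'(z_j).
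$$

The first term of $\bar F$ is $\Lambda_0$-Lipschitz. The lemma therefore holds if some such $j$ has $|B_j|=1$.

This happens when some $z_j\in[8,2T]$. Excluding that case, every $\chi_j$ is locally constant and equal to 0 or 1. Then $|B_j|=1$ also when $z_j\in[2,4]$, and when $\chi_j=1$ and $z_j\in[2,2T]$. We exclude these cases too.

Now every $z_j$ is below 2 or above 4. In the first case, $c_{i_j}=u_{i_j}-4\chi_j$ locally. In the second, $c_{i_j}=0$ locally. So the first term of $\bar F$ has gradient $c/\sqrt{1+\|c\|^2}$.

Consider the first $j\ge1$ with $z_j\le2T$, which exists because $z_T\le1$. It has $\chi_j=1$, and hence $z_j<2$. Thus $\|c\|\ge2$.

For every $j$ with $z_j<2$ we have $B_j=(1-2\chi_j)s(z_j)$, so $B_jc_{i_j}\ge0$. Moreover $\langle u,c\rangle\ge-4\sqrt T\|c\|$. Therefore

$$
\|\nabla\bar F\|\ge\frac{\langle\nabla\bar F,c\rangle}{\|c\|}\ge\frac2{\sqrt5}-4\lambda\sqrt T\ge\frac12.\qquad∎
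$$

### B.3 Proof of Theorem 2

Suppose a query satisfies $z_j\le1$ for all $j>\nu$, where $\nu<T$. We claim that its answer depends only on the query, on $\phi$, and on $i_1,\dots,i_{\nu+\phi}$.

- In $f$, the terms with $j>\nu$ vanish together with their gradients.
- In $g(\cdot;\phi)$, the terms with $j>\nu+1$ vanish locally.
- For $j=\nu+1$, locally $\alpha_j=4\chi_j$ and $\omega_j=1$. The two terms with this index sum to $8r^{-2}\phi\,\chi_j\kappa(p_{i_j})$, which is zero when $\phi=0$.
- For $j\le\nu$, later indices enter only through the terms $(z_l-1)_+^2$. These vanish together with their gradients, and a sample takes at most one derivative in $x$.

So the answer is the one obtained by replacing $z_j$ with 0 for all $j>\nu$. Call it the $\nu$-truncated answer.

Let $N\le T^5/4$ be the sample budget, and let $\nu_n$ count the ones among the first $n$ seeds $\phi$. Markov's inequality gives $\nu_N<T$ with probability at least $3/4$. Fix such seeds and the algorithm's internal randomness.

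Consider the run in which query $n$ receives the $\nu_{n-1}$-truncated answer, and treat the output as query $N+1$. In this run, query $n$ is independent of $i_j$ for every $j>\nu_{n-1}$. The event $z_j>1$ requires $\|u\|<2R$ and $u_{i_j}>1$. At most $4R^2$ coordinates qualify. The probability of this event for some $n$ and some $j>\nu_{n-1}$ is therefore at most

$$
(N+1)\,T\cdot\frac{4R^2}{16T^{10}}\le\frac14 .
$$

Outside this event, the truncated run is the true run and its output has $z_T\le1$.

By Lemma 5, $\|\nabla F(\hat x)\|\ge r/2$ with probability at least $1/2$. So $\mathbb E\|\nabla F(\hat x)\|^2\ge r^2/8$ on average over the indices, and hence for some fixed choice of them. ∎

### B.4 Proof of Corollary 2

Keep $f$, $g$ and the samples, and replace the cone by a polyhedral cone $\mathcal Y'$ inside it. Let $\tau(\bar p)$ be twice the last coordinate of $\operatorname{Proj}_{\mathcal Y'}(\bar p,0)$. This function is positively homogeneous. It is 1-Lipschitz because $2\operatorname{Proj}_{\mathcal Y'}-I$ is nonexpansive.

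Given $\gamma>0$, generate $\mathcal Y'$ by a net of extreme rays fine enough that $\tau(\bar p)\ge(1-\gamma)\|\bar p\|$. Wherever $\tau$ is differentiable, Euler's identity gives $\langle\nabla\tau,\bar p/\|\bar p\|\rangle\ge1-\gamma$. So $\nabla\tau$ is within $\sqrt{2\gamma}$ of $\bar p/\|\bar p\|$, and $\tau-\|\cdot\|$ is $\sqrt{2\gamma}$-Lipschitz.

By Lemma 4(b), Assumption 4 still holds, and the hyper-objective changes by an $\mathcal O(r\sqrt\gamma)$-Lipschitz function. Thus $\mathcal G$ changes by $\mathcal O(r\sqrt\gamma)$. Appendix B.3 and (2) gave $\mathcal G(\hat x)=\Omega(r)$ with probability at least $1/2$. This persists when $\gamma$ is a small absolute constant. ∎

## Appendix C: Theoretical Analysis for the Computational Bounds

Let $\mathbb B$ be the unit ball. For compact convex $V\subset\mathbb R^d$, define the closed cone $\mathcal K(V)=\{(tq,t)\mid q\in V,\ t\ge0\}$.

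### C.1 Supporting lemma

**Lemma 6 (A hidden spike).** Let $0<\eta\le1/4$, $\|v\|=1$, and $v\in V\subset\operatorname{conv}(\{v\}\cup\eta\mathbb B)$. Set

$$
\mathcal Y=\mathcal K(V)\times\mathcal K(V),\qquad Mx=(x,0,-x,0),\qquad a=(0,-1,0,1).
$$

Suppose an algorithm solves (3) with $N\le1/(96\eta^2)$ samples. If it is given the constant samples $(0,-2\eta,0,-2\eta)$, then its output satisfies $\langle v,\hat x\rangle>1/2$ with probability at least $1/2$.

*Proof.* Let $\theta\sim\operatorname{Bernoulli}(8\eta^2)$ and

$$
\phi=\Big(\frac{\theta v}{4\eta},\,-2\eta,\ \frac{\theta v}{4\eta},\,-2\eta\Big).
$$

Then $\mathbb E\|\phi\|^2\le2$. The two halves of $y^*(x)$ are the projections of $(\pm x+2\eta v,-2\eta)$ onto $\mathcal K(V)$.

For $\|x\|\le1$, we claim that the first projection is $(tv,t)$ with $t=\langle v,x\rangle_+/2$. Put $b=x+2\eta v-tv$, so that $\|b\|\le2$. The optimality conditions are

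$$
\langle b,q\rangle\le2\eta+t\quad\text{for all }q\in V,
$$

with equality at $q=v$ when $t>0$. They hold at $q=v$ by the choice of $t$, and on $\eta\mathbb B$ by Cauchy–Schwarz. So they hold on $V$, which proves the claim.

The same argument applies to $-x$. Hence $F(x)=-\langle v,x\rangle/2$, and this is a valid instance of (3).

Suppose $\langle v,x\rangle\le1/2$. Every $z\in\mathbb B$ within $1/4$ of $x$ has slope at least $1/16$, as the feasible direction $v-z$ shows. So $\mathcal G(x)\ge1/16$.

Finally, all $N$ draws have $\theta=0$ with probability at least $11/12$, and the algorithm succeeds with probability at least $2/3$. Its success probability on the constant samples is therefore at least $7/12$. ∎

### C.2 Proof of Theorem 3

**Lower bound.** Take $\eta=(96N)^{-1/2}$, a uniformly random unit vector $v$, and $V=\operatorname{conv}(\{v\}\cup\eta\mathbb B)$.

Project a point $(\bar p,\bar t)$ onto $\mathcal K(\eta\mathbb B)$ and call the residual $(b,\beta)$. Then $b$ is a nonnegative multiple of $\bar p$, and $\eta\|b\|+\beta\le0$. If $\langle v,\bar p\rangle\le\eta\|\bar p\|$, then also $\langle v,b\rangle+\beta\le0$. In that case the residual is polar to $\mathcal K(V)$, and the projections onto the two cones agree.

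Run the algorithm with the constant samples and with $\mathcal K(\eta\mathbb B)$ in place of $\mathcal K(V)$. This run is independent of $v$. For any fixed $\bar p$, the standard spherical cap bound gives

$$
\mathbb P\big(\langle v,\bar p\rangle>\eta\|\bar p\|\big)\le e^{-d\eta^2/2}.
$$

Apply this to both halves of all $Q$ queries and to the output. Except with probability $(2Q+1)e^{-d\eta^2/2}$, the run is also the run for $\mathcal K(V)$ and has $\langle v,\hat x\rangle\le\eta$. Lemma 6 now gives

$$
2Q+1\ge\tfrac12\,e^{d/(192N)}.
$$

**Upper bound.** Let $\bar\phi$ be the sample mean. With probability at least $2/3$, we have $\|\bar\phi-\mathbb E\phi\|\le\sqrt{6/N}$. On this event the function

$$
\tilde F(x)=\langle a,\operatorname{Proj}_{\mathcal Y}(Mx+\bar\phi)\rangle
$$

is within $\zeta=5/\sqrt N$ of $F(x)=:\langle b,x\rangle$ on all of $\mathbb B$.

Split the coordinates into $m=\lfloor N/2^{17}\rfloor$ blocks of size at most $\lceil d/m\rceil$. In each block, evaluate $\tilde F$ on a $1/2$-net of the unit sphere with at most $5^{\lceil d/m\rceil}$ points. Choose a linear function that fits these values to within $\zeta$. Its coefficient vector is within $4\zeta$ of the corresponding block of $b$.

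The combined estimate satisfies $\|\hat b-b\|\le20\sqrt{m/N}<1/16$. At a minimizer of $\langle\hat b,\cdot\rangle$ on $\mathbb B$, the slope of $F$ is at most $\|\hat b-b\|$. Thus $Q\le m\,5^{\lceil d/m\rceil}$.

For $N\le d/\log d$, both bounds are $\exp(\Theta(d/N))$. The same procedure with $m=d$ uses $\mathcal O(d)$ samples and $\mathcal O(d)$ projections. ∎

### C.3 An explicit polytope with a hidden spike

Consider a 3-CNF formula in variables $X_1,\dots,X_n$ with exactly one satisfying assignment $z$. Let $m=2k+3\le n$ and $P=\binom nm$.

A *local family* $\pi$ consists of distributions $\pi_S$ on $\{0,1\}^S$, one for each $S\subset[n]$ of size $m$. They must have equal marginals on intersections. They must also give probability zero to every partial assignment that falsifies a clause.

Represent $\pi$ by the vector $q(\pi)$ that lists each number $\pi_S(a)/P$ exactly $P$ times. For uniformly random $S$,

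$$
\|q(\pi)\|^2=\mathbb E_S\sum_a\pi_S(a)^2 .
$$

Let $V$ be the set of all these vectors. It is described by explicit linear equalities and nonnegativity constraints, with no auxiliary variables. The assignment $z$ gives a unit vector $v\in V$.

**Lemma 7.** We have $V\subset\operatorname{conv}(\{v\}\cup\eta\mathbb B)$ for $\eta=3n^{3/2}e^{-2k^2/(9n)}$.

*Proof.* Fix $\pi$. For a partial assignment $a$ to $|a|\le m$ variables, the probability $\pi(a)$ is well defined. Call $a$ *wrong* if it disagrees with $z$ somewhere.

*Step 1: a wrong assignment leaves much variance.* If $a$ is wrong, $\pi(a)>0$ and $|a|\le2k$, we claim that

$$
W(a):=\sum_{i=1}^n\operatorname{Var}(X_i\mid a)\ge\tfrac29\,(2k-|a|).\tag{6}
$$

We use downward induction on $|a|$. The case $|a|=2k$ is trivial.

Round each conditional mean to a nearest bit. The result extends $a$, so it differs from $z$ and falsifies some clause. Conditionally on $a$, that clause holds with probability one. So one of its variables $X_i$ differs from its rounded value with probability in $[1/3,1/2]$. This variable has conditional variance at least $2/9$.

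Conditioning further on $X_i$ removes its variance. By the law of total variance, it does not increase any other variance on average. Hence $W(a)\ge2/9+\mathbb E[W(a,X_i)\mid a]$. Every extension of $a$ is wrong, so (6) follows.

*Step 2: wrong assignments have small squared mass.* Let $i_1,\dots,i_m$ be a uniformly random sequence of distinct indices. Define

$$
c_j=\mathbb E\sum_a\pi(a)^2,
$$

where the sum is over assignments to $i_1,\dots,i_j$ that are wrong at $i_1$.

Splitting $a$ by a further variable $X_i$ multiplies its contribution by $1-2\operatorname{Var}(X_i\mid a)$. So $c_j$ is nonincreasing. Variables that are already assigned have zero variance. Therefore (6) gives $c_{j+1}\le(1-\frac{4k}{9n})c_j$ for $j\le k$.

Put $\lambda_S=\pi_S(z_S)$, $\lambda=\mathbb E_S\lambda_S$ and $\varepsilon_i=\pi(X_i\ne z_i)$. Then $\mathbb E_i\varepsilon_i\le1-\lambda$, so $c_1=\mathbb E_i\varepsilon_i^2\le n(1-\lambda)^2$. Consequently

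$$
c_m\le n(1-\lambda)^2e^{-4k^2/(9n)}.
$$

A wrong assignment to $S$ is wrong in at least one of its $m$ positions. Hence $\mathbb E_S\sum_{a\ne z_S}\pi_S(a)^2\le mc_m$.

*Step 3: the mass of $z$ hardly depends on $S$.* For $|U|=m-1$ and $i,i'\notin U$,

$$
\lambda_{U\cup\{i\}}-\lambda_{U\cup\{i'\}}=\pi(z_U,X_{i'}\ne z_{i'})-\pi(z_U,X_i\ne z_i).
$$

When $(U,i)$ is uniform, the quantity $\pi(z_U,X_i\ne z_i)$ has second moment at most $c_m$.

Take independent uniform sets $S$ and $S'$. Turn $S$ into $S'$ by swapping the elements of $S\setminus S'$ for those of $S'\setminus S$, both taken in uniformly random order. Given $|S\setminus S'|$, symmetry makes the pairs $(U,i)$ and $(U,i')$ uniform at every swap. There are at most $m$ swaps, so Minkowski's inequality gives

$$
\operatorname{Var}(\lambda_S)\le\mathbb E(\lambda_S-\lambda_{S'})^2\le4m^2c_m.
$$

Combining Steps 2 and 3,

$$
\|q(\pi)-\lambda v\|^2=\operatorname{Var}(\lambda_S)+\mathbb E_S\sum_{a\ne z_S}\pi_S(a)^2\le5m^2c_m\le(1-\lambda)^2\eta^2 .
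$$

So $q(\pi)\in\lambda v+(1-\lambda)\eta\mathbb B$. ∎

### C.4 Proof of Theorem 4

We use the following result of Calabro et al. (2008). Under randomized ETH there is $\delta>0$ such that no randomized $\mathcal O(2^{\delta n})$-time algorithm decides satisfiability of 3-CNF formulas promised to have at most one solution.

Fix $C\ge1$. Given such a formula, build $V$ with $k=\lfloor\alpha n\rfloor$, for a small constant $\alpha>0$. Round the value $\eta$ of Lemma 7 up to a power of two.

Homogenizing the equalities that define $V$ puts $\mathcal K(V)\times\mathcal K(V)$ in the form $\{y\mid Ay=0,\ y\ge0\}$. The bit length is polynomial in $nP2^m$. For large $n$ it is therefore at most $2^{\gamma n}$, where $\gamma=\gamma(\alpha)\to0$ as $\alpha\to0$.

Choose $c>0$ with $c\gamma<\alpha^2/2$. Suppose an algorithm solves (3) in time $\mathcal O(L^C)$ with $\mathcal O(L^c)$ samples. For large $n$ we have $1/(96\eta^2)\ge2^{0.6\alpha^2n}$, which exceeds its sample count.

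Run the algorithm, within its time bound, on the constant samples of Lemma 6. These can be written down without knowing $z$. Then maximize $\langle q,\hat x\rangle$ over $q\in V$ by linear programming.

If the formula is satisfiable, Lemmas 6 and 7 give $\langle v,\hat x\rangle>1/2$ with probability at least $1/2$. Every point of $\eta\mathbb B$ has inner product at most $1/4$ with $\hat x$. So $v$ is then the unique maximizer, and $z$ can be read from it.

Accept only if this procedure produces a satisfying assignment. Repeating it twice decides the promise problem with probability at least $3/4$, in time $2^{\mathcal O(C\gamma n)}$. For small enough $\alpha$ this is $\mathcal O(2^{\delta n})$, a contradiction. ∎
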